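\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\Q{{\cal Q}}
\def\K{{\cal K}}
\def\RR{{\cal R}}
\def\ox{\bar x}
\def\oy{\bar y}
\def\lm{\lambda}
\def\olm{\bar\lambda}
\def\la{\langle}
\def\ra{\rangle}
\def\dist{{\rm dist}}
\def\ri{{\rm ri}\,}
\def\cl{{\rm cl}\,}
\def\spn{{\rm span}\,}
\def\pf{\noindent{\bf Proof.} }
\def\h{\hfill$\triangle$\medskip}

\begin{document}
\begin{center}
{\bf ISOLATED CALMNESS AND ERROR BOUNDS FOR CONE REDUCIBLE\\ VARIATIONAL SYSTEMS WITH NONUNIQUE MULTIPLIERS}
\end{center}
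\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We study canonically perturbed variational systems over ${\cal C}^2$-cone reducible convex sets. They include the KKT systems of nonlinear second-order cone and semidefinite programs. Nondegeneracy, monotonicity, and uniqueness of multipliers are not assumed. We prove, without constraint qualifications, that the primal-dual error bound at an isolated primal solution holds if and only if two conditions are met: the multiplier set admits a Lipschitz error bound, and the reference multiplier is {\em firmly noncritical}. The second condition alone is equivalent to a mixed estimate for the primal variable. An example shows that the established notion of noncriticality cannot replace it. At a local minimizer, robust isolated calmness of the stationary points is equivalent to Robinson's constraint qualification together with these two conditions at every multiplier. For products of Lorentz and semidefinite cones we also characterize isolated calmness without robustness, under Robinson's condition. This criterion contains a new term produced by the curvature of the {\em polar} cone. We find the term in closed form for one Lorentz cone and, under a complementarity condition, for products.}

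\section{Introduction}

Our subject is the stability of conic programs whose constraint sets
\begin{equation}\label{CS}
\Gamma(q):=\big\{x\in\R^n\,\big|\,\Phi(x)+q\in\Theta\big\}
\end{equation}
move with a parameter $q$. Here $\Phi\colon\R^n\to\R^m$ is ${\cal C}^2$-smooth and $\Theta$ is closed and convex. Given a ${\cal C}^1$-smooth mapping $f\colon\R^n\to\R^n$, we consider the {\em variational system}
\begin{equation}\label{VS}
p=f(x)+\nabla\Phi(x)^*\lm,\qquad\lm\in N_\Theta\big(\Phi(x)+q\big).
\end{equation}
For $f=\nabla\varphi_0$ this is the KKT system of the problem
\begin{equation}\label{OP}
\mbox{minimize }\;\varphi_0(x)-\la p,x\ra\quad\mbox{subject to }\;x\in\Gamma(q).
\end{equation}
Let $S(p,q)$ be the set of those $x$ that satisfy \eqref{VS} with some $\lm$. Fix $\ox\in S(0,0)$ and denote its set of multipliers by $\Lambda$. {\em Throughout the paper $\Theta$ is ${\cal C}^2$-cone reducible at $\Phi(\ox)$.} This covers polyhedra, the Lorentz cone $\Q:=\{(s_0,s_r)\,|\,\|s_r\|\le s_0\}$, the cone of positive semidefinite matrices, and their products \cite{bs}.

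For $\Theta=\Q$, Hang, Mordukhovich, and Sarabi \cite{hms} computed the graphical derivative of $N_{\Gamma(0)}$ under metric subregularity and used it to characterize the isolated calmness of $S(\cdot,0)$. Their formula was later extended to reducible and parabolically regular sets \cite{gm,mms}. They also singled out an error bound for the multiplier set, which is automatic for polyhedra and may fail for $\Q$. Their stability theorem does not need this bound, but it keeps the constraint fixed. We determine what happens when the constraint moves, and the multiplier error bound then turns out to be decisive.

Fix $\olm\in\Lambda$. We say that one of the estimates
\begin{align}
\|x-\ox\|&\le c\big(\|p\|+\sqrt{\|q\|}\,\big),\tag{E1}\label{E1}\\
\|x-\ox\|&\le c\big(\|p\|+\|q\|+\sqrt{\|q\|\,\dist(\lm;\Lambda)}\,\big),\tag{E2}\label{E2}\\
\|x-\ox\|&\le c\big(\|p\|+\|q\|\big),\tag{E3}\label{E3}\\
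\|x-\ox\|+\dist(\lm;\Lambda)&\le c\big(\|p\|+\|q\|\big)\tag{E4}\label{E4}
\end{align}
{\em holds at $\olm$} if, for some $c>0$, it is satisfied by all solutions $(x,\lm,p,q)$ of \eqref{VS} close to $(\ox,\olm,0,0)$. Each estimate implies the preceding one. The last is the primal-dual error bound, also known as semi-isolated calmness. It underlies the convergence theory of Newton-type and augmented Lagrangian methods for degenerate problems \cite{is}.

In nonlinear programming \eqref{E4} is equivalent to the noncriticality of $\olm$ \cite{is}, and the upper Lipschitz behavior of $S$ was characterized by Klatte \cite{kl}. For nonpolyhedral cones, Ding, Sun, and Zhang \cite{dsz} characterized the robust isolated calmness of the KKT mapping at local minimizers; that property forces $\Lambda$ to be a singleton. For nonunique multipliers, Mordukhovich and Sarabi \cite{ms} showed that \eqref{E4} implies noncriticality, and they proved the converse under calmness of the multiplier mapping and a closedness condition. Liu and Pan \cite{lp} showed that \eqref{E4} amounts to \eqref{E3} plus that calmness, and they gave sufficient conditions for both. Zheng and Ding \cite{zd} recently obtained the equivalence with noncriticality at local minimizers of semidefinite programs satisfying a joint error bound. Parameter-dependent normal cone mappings were studied in \cite{gm}. To our knowledge, no necessary and sufficient second-order condition for \eqref{E3} or \eqref{E4} has been published for general second-order cone or semidefinite programs with nonunique multipliers.

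Our results use the implication
\begin{equation}\label{FN}
0\in H(\olm)v+N_\K(v)\Longrightarrow v=0,
\end{equation}
where $\K$ is the critical cone and $H(\olm)$ is the Jacobian of the system corrected by the curvature of $\Theta$. We call it {\em firm noncriticality}. The results are as follows.
\begin{itemize}
\item Without any constraint qualification, \eqref{FN} is equivalent to the mixed estimate \eqref{E2}. The weaker estimate \eqref{E1} is characterized by the condition found in \cite[Theorem~6.2]{hms}, taken at the single multiplier $\olm$ (Theorem~\ref{primal}).
\item Again without constraint qualifications, \eqref{E4} is equivalent to \eqref{FN} together with the multiplier error bound (Theorem~\ref{kkt}). This is false for the usual notion of noncriticality, so the closedness condition in \cite{ms} cannot be dropped (Example~\ref{ex1}).
\item At a local minimizer, $S$ is robustly isolatedly calm if and only if Robinson's constraint qualification holds and both conditions are satisfied at every multiplier (Theorem~\ref{robust}). For general variational systems the same is true once local solvability is added to the conditions. A parallel result holds for optimal solutions (Corollary~\ref{opt}).
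\item For products of Lorentz and semidefinite cones, \eqref{E3} is characterized by adding to \eqref{FN} a cone $\RR(\olm)$ that depends on first-order data only (Theorem~\ref{main}). We compute this cone for one Lorentz cone and, under a complementarity condition, for products.
\end{itemize}

Section~2 collects preliminaries and reduces the analysis to the vertex of a cone. Section~3 treats \eqref{E1} and \eqref{E2}. Section~4 deals with \eqref{E4} and robust isolated calmness. Section~5 concerns \eqref{E3} and the graphical derivative of the perturbed normal cone mapping. The examples of Section~6 separate the four estimates, and Section~7 states what remains open.

We write $\B$ for the closed unit ball, $A^*$ for the adjoint of a linear mapping $A$, and $C^*:=\{\lm\,|\,\la\lm,y\ra\le0\mbox{ for all }y\in C\}$ for the polar of a cone $C$. In proofs, $c$ may change from line to line unless it has been fixed.

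\section{Preliminaries and Reduction to the Vertex}

The symbols $T_\Omega$ and $N_\Omega$ denote tangent and normal cones as in \cite{rw}. The graphical derivative $DF(\bar z,\bar w)$ of a set-valued mapping $F$ is the mapping whose graph is $T_{{\rm gph}\,F}(\bar z,\bar w)$. The mapping $S$ is {\em isolatedly calm} (at the origin for $\ox$) if there are $c>0$ and a neighborhood $U$ of $\ox$ with
$$
S(p,q)\cap U\subset\ox+c(\|p\|+\|q\|)\B\quad\mbox{for all small }(p,q).
$$
It is {\em robustly isolatedly calm} if the sets on the left are also nonempty.

Put $\oy:=\Phi(\ox)$ and $A:=\nabla\Phi(\ox)$. The multiplier set and the {\em critical cone} are
$$
\Lambda=\big\{\lm\in N_\Theta(\oy)\,\big|\,f(\ox)+A^*\lm=0\big\},\qquad
\K:=\big\{v\,\big|\,Av\in T_\Theta(\oy),\ \la f(\ox),v\ra=0\big\}.
$$
The {\em multiplier error bound} (MEB) holds at $\olm\in\Lambda$ if, for some $\ell>0$,
\begin{equation}\label{MEB}
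\dist(\lm;\Lambda)\le\ell\,\|f(\ox)+A^*\lm\|\quad\mbox{for all }\lm\in N_\Theta(\oy)\mbox{ near }\olm.
\end{equation}

Reducibility means that near $\oy$ we have $\Theta=\{y\,|\,h(y)\in C\}$, where $C$ is a closed convex cone and $h$ is a ${\cal C}^2$-smooth mapping with $h(\oy)=0$ and $\nabla h(\oy)$ surjective. We fix such a pair and put $G:=h\circ\Phi$. Then $N_\Theta(y)=\nabla h(y)^*N_C(h(y))$ for $y$ near $\oy$. Each $\lm\in\Lambda$ equals $\nabla h(\oy)^*\mu$ for a unique $\mu\in C^*$, and we set
$$
B(\lm):=\nabla^2\la\mu,G\ra(\ox),\qquad H(\lm):=\nabla f(\ox)+B(\lm),\qquad
\Lambda(v):=\mathop{\rm argmax}_{\lm\in\Lambda}\la v,B(\lm)v\ra.
$$
Thus $B(\lm)$ is $\nabla^2\la\lm,\Phi\ra(\ox)$ plus the usual curvature term.

{\em Robinson's constraint qualification} (RCQ) reads $N_\Theta(\oy)\cap\ker A^*=\{0\}$. It has the following standard consequences; see \cite[Theorem~2.87]{bs} and \cite[Theorem~6.14]{rw} for the second one.
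\begin{itemize}
\item[(R1)] If $(x_k,\lm_k,p_k,q_k)$ solve \eqref{VS} and $(x_k,p_k,q_k)\to(\ox,0,0)$, then $\{\lm_k\}$ is bounded and its cluster points lie in $\Lambda$.
\item[(R2)] We have $\dist(\ox;\Gamma(q))=O(\|q\|)$, and $N_{\Gamma(q)}(x)=\nabla\Phi(x)^*N_\Theta(\Phi(x)+q)$ for $(x,q)$ near $(\ox,0)$.
\end{itemize}
By (R1), {\em under RCQ the mapping $S$ is isolatedly calm if and only if \eqref{E3} holds at every multiplier.}

We also use the following result from \cite{bbl}. If $\Omega_1,\Omega_2$ are closed convex sets with $\ri\Omega_1\cap\ri\Omega_2\ne\emptyset$, then on each bounded set
\begin{equation}\label{BLR}
\dist(\cdot\,;\Omega_1\cap\Omega_2)\le c\big(\dist(\cdot\,;\Omega_1)+\dist(\cdot\,;\Omega_2)\big)\quad\mbox{for some }c>0.
\end{equation}

\begin{Lemma}{\bf(reduction to the vertex).}\label{red}
Let $\olm=\nabla h(\oy)^*\bar\mu\in\Lambda$. Each of \eqref{E1}--\eqref{E4} and MEB holds at $\olm$ if and only if it holds at $\bar\mu$ for the system with $(\Phi,\Theta)$ replaced by $(G,C)$. The two systems have the same $\K$, $B$, and $H$.
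\end{Lemma}
\pf The linear injection $\nabla h(\oy)^*$ maps $C^*$ onto $N_\Theta(\oy)$ and maps the reduced multiplier set $\Lambda'$ onto $\Lambda$. This gives the assertions on MEB, $\K$, $B$, and $H$.

Let $(x,\lm,p,q)$ solve \eqref{VS} near the reference point, and put $y:=\Phi(x)+q$. Write $\lm=\nabla h(y)^*\mu$ with $\mu\in N_C(h(y))$. Then $(x,\mu,p',q')$ solves the reduced system with
$$
p':=f(x)+\nabla G(x)^*\mu,\qquad q':=h(y)-G(x),\qquad\|q'\|\le c\|q\|.
$$
Conversely, since $h$ is a submersion, every solution of the reduced system near its reference point arises in this way from a solution of \eqref{VS} with $\|q\|\le c\|q'\|$. In both cases
$$
\|p-p'\|\le c\|q\|,\qquad\|\lm-\nabla h(\oy)^*\mu\|\le c(\|x-\ox\|+\|q\|).
$$
Hence each of $\dist(\lm;\Lambda)$ and $\dist(\mu;\Lambda')$ is bounded by a multiple of the other plus $c(\|x-\ox\|+\|q\|)$. Substitution transfers all four estimates. For \eqref{E2} the additional term is absorbed by using $\sqrt{\|q\|\,\|x-\ox\|}\le\varepsilon\|x-\ox\|+\|q\|/\varepsilon$ with small $\varepsilon>0$.\h

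By the {\em vertex case} we mean that $\Theta=C$, $\Phi(\ox)=0$, and $h$ is the identity. In this case $\lm\in N_C(y)$ says that $y\in C$, $\lm\in C^*$, and $\la\lm,y\ra=0$. For $\olm\in\Lambda$ and $v\in\K$ the bipolar theorem gives
\begin{equation}\label{polar}
\K=\big\{v'\,\big|\,Av'\in C\cap\{\olm\}^\perp\big\},\quad\K^*=\cl A^*(C^*+\R\olm),\quad N_\K(v)=\K^*\cap\{v\}^\perp.
\end{equation}
If $x_k=\ox+t_kv_k$ with $t_k\downarrow0$ and $v_k\to v$, and if $\lm_k\to\olm$, then
\begin{equation}\label{exp}
f(x_k)+\nabla\Phi(x_k)^*\lm_k=t_kH(\olm)v+A^*(\lm_k-\olm)+o(t_k).
\end{equation}

\section{Firm Noncriticality and Estimates of Primal Solutions}

\begin{Definition}{\bf(firmly noncritical multipliers).}
A multiplier $\olm\in\Lambda$ is {\sc firmly noncritical} if implication \eqref{FN} holds.
\end{Definition}

In \cite{ms}, $\olm$ is called {\em noncritical} if $v=0$ is the only solution of
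\begin{equation}\label{NC}
0\in\big(\nabla f(\ox)+\nabla^2\la\olm,\Phi\ra(\ox)\big)v+A^*DN_\Theta(\oy,\olm)(Av).
\end{equation}
In the vertex case the last term equals $A^*N_{C\cap\{\olm\}^\perp}(Av)$, which is a subset of $N_\K(v)$. Firm noncriticality is therefore the stronger property. The two sets agree for polyhedral cones, and they agree for one Lorentz cone under metric subregularity by \cite[Theorem~4.4]{hms}.

The next lemma shows that every normal to $\K$ is generated by nearby complementary pairs, whether or not it belongs to the smaller set. It takes the place of the approximate duality of \cite{hms}. The construction is a proximal step in the multiplier, in the spirit of sequential subdifferential calculus \cite{th}.

\begin{Lemma}{\bf(realization of normals to the critical cone).}\label{real}
In the vertex case let $v\in\K$, $w\in N_\K(v)$, and $b\in\R^m$, and suppose that $\olm$ maximizes $\la\cdot,b\ra$ over $\Lambda$. Then there are $v_t\to v$ and $\lm_t\to\olm$ as $t\downarrow0$ such that
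$$
t^{-1}A^*(\lm_t-\olm)\to w\quad\mbox{and}\quad\lm_t\in N_C(y_t)\ \mbox{ for }\ y_t:=tAv_t+t^2b-t^2(\lm_t-\olm).
$$
\end{Lemma}
\pf Put $w_t(\lm):=t^{-1}A^*(\lm-\olm)$. Let $\lm_t$ minimize over $C^*$ the strongly convex function
$$
\theta_t(\lm):=\tfrac12\|\lm-\olm\|^2+\tfrac12\|w_t(\lm)-w\|^2-\la w_t(\lm),v\ra-\la\lm-\olm,b\ra.
$$
If $\eta\in C^*+\R\olm$, then $\olm+t\eta\in C^*$ for small $t$, and hence
$$
\limsup_{t\downarrow0}\theta_t(\lm_t)\le\tfrac12\|A^*\eta-w\|^2-\la A^*\eta,v\ra.
$$
By \eqref{polar} we may let $A^*\eta\to w$, where $\la w,v\ra=0$. Thus $\limsup\theta_t(\lm_t)\le0$.

The third term of $\theta_t$ equals $-t^{-1}\la\lm,Av\ra$ and is nonnegative on $C^*$. It follows that $\lm_t$ and $w_t(\lm_t)$ stay bounded. Every cluster point of $\lm_t$ therefore lies in $\Lambda$, and the lower limit of the fourth term is nonnegative by the assumption on $b$. Consequently the first two terms tend to zero.

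Put $v_t:=v+w-w_t(\lm_t)$. The optimality of $\lm_t$ gives $y_t=-t^2\nabla\theta_t(\lm_t)\in N_{C^*}(\lm_t)$, which is the same as $\lm_t\in N_C(y_t)$.\h

\begin{Theorem}{\bf(characterization of the square-root and mixed estimates).}\label{primal}
For every $\olm\in\Lambda$ the following assertions hold.

{\bf(i)} Estimate \eqref{E2} holds at $\olm$ if and only if $\olm$ is firmly noncritical.

{\bf(ii)} Estimate \eqref{E1} holds at $\olm$ if and only if
$$
0\in H(\olm)v+N_\K(v),\quad\olm\in\Lambda(v)\quad\Longrightarrow\quad v=0.
$$
\end{Theorem}
\pf By Lemma~\ref{red} it suffices to treat the vertex case.

{\bf Step~1:} {\em Necessity.} Suppose that $v\ne0$ and $w:=-H(\olm)v\in N_\K(v)$. Apply Lemma~\ref{real}, put $x_t:=\ox+tv_t$ and $q_t:=y_t-\Phi(x_t)$, and define $p_t$ by \eqref{VS}. Using \eqref{exp}, we get
$$
p_t=o(t),\qquad q_t=t^2\big(b-\tfrac12\nabla^2\Phi(\ox)(v,v)\big)+o(t^2),\qquad\dist(\lm_t;\Lambda)\to0,
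$$
whereas $\|x_t-\ox\|/t\to\|v\|>0$. The choice $b=0$ is always admissible and violates \eqref{E2}. If $\olm\in\Lambda(v)$, the choice $b=\frac12\nabla^2\Phi(\ox)(v,v)$ is admissible and violates \eqref{E1}.

{\bf Step~2:} {\em Sufficiency in} (i). If \eqref{E2} fails, there are solutions $(x_k,\lm_k,p_k,q_k)\to(\ox,\olm,0,0)$ with $t_k:=\|x_k-\ox\|>0$ and
\begin{equation}\label{bad}
p_k=o(t_k),\qquad q_k=o(t_k),\qquad\|q_k\|\,\dist(\lm_k;\Lambda)=o(t_k^2).
\end{equation}
We may assume that $v_k:=(x_k-\ox)/t_k\to v$ with $\|v\|=1$. By \eqref{polar} and \eqref{exp},
$$
w_k:=t_k^{-1}A^*(\lm_k-\olm)\to w:=-H(\olm)v\in\K^*.
$$
The vectors $y_k:=\Phi(x_k)+q_k\in C$ satisfy $y_k/t_k\to Av$ and $\la\lm_k,y_k\ra=0$. Hence $v\in\K$.

Put $b_k:=t_k^{-2}(\Phi(x_k)-t_kAv_k)$, so that $b_k\to\frac12\nabla^2\Phi(\ox)(v,v)$. As in Step~4 of the proof of \cite[Theorem~5.1]{hms}, every $\lm\in\Lambda$ satisfies
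\begin{equation}\label{pair}
0\le t_k^{-2}\la\lm_k-\lm,y_k\ra=\la w_k,v_k\ra+\big\la\lm_k-\lm,\,b_k+t_k^{-2}q_k\big\ra.
\end{equation}
Take for $\lm$ the projection of $\lm_k$ onto $\Lambda$. The last term in \eqref{pair} then tends to zero by \eqref{bad}, and so $\la w,v\ra\ge0$. Since $w\in\K^*$, we obtain $w\in N_\K(v)$, and \eqref{FN} fails.

{\bf Step~3:} {\em Sufficiency in} (ii). If \eqref{E1} fails, we get a sequence as in Step~2 with $q_k=o(t_k^2)$. Step~2 yields $0\in H(\olm)v+N_\K(v)$ and $\la w,v\ra=0$. Passing to the limit in \eqref{pair} with a fixed $\lm\in\Lambda$ gives $\la v,B(\lm)v\ra\le\la v,B(\olm)v\ra$. Thus $\olm\in\Lambda(v)$.\h

The mixed estimate already suffices for superlinear convergence. The following consequence extends a result of \cite{fis} from nonlinear programs to all reducible sets.

\begin{Corollary}{\bf(primal rate of Newton's method).}
Let $(x_k,\lm_k)\to(\ox,\olm)$, where $\olm$ is firmly noncritical. Suppose that the steps $d_k:=x_{k+1}-x_k$ satisfy
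\begin{gather*}
f(x_k)+\big(\nabla f(x_k)+\nabla^2\la\lm_k,\Phi\ra(x_k)\big)d_k+\nabla\Phi(x_k)^*\lm_{k+1}=0,\\
\lm_{k+1}\in N_\Theta\big(\Phi(x_k)+\nabla\Phi(x_k)d_k\big).
\end{gather*}
Then $\|x_{k+1}-\ox\|=o(\|x_k-\ox\|)$.
\end{Corollary}
\pf The pair $(x_{k+1},\lm_{k+1})$ solves \eqref{VS} with $p=o(\|d_k\|)$ and $q=O(\|d_k\|^2)$. By \eqref{E2} we get $\|x_{k+1}-\ox\|=o(\|d_k\|)$. It remains to use $\|d_k\|\le\|x_{k+1}-\ox\|+\|x_k-\ox\|$.\h

\section{Error Bounds and Robust Isolated Calmness}

\begin{Theorem}{\bf(characterization of the primal-dual error bound).}\label{kkt}
Estimate \eqref{E4} holds at $\olm\in\Lambda$ if and only if $\olm$ is firmly noncritical and MEB holds at $\olm$.
\end{Theorem}
\pf Estimate \eqref{E4} implies \eqref{E2} and hence firm noncriticality. With $x=\ox$ and $q=0$ it becomes \eqref{MEB}.

For the converse we work in the vertex case. Every solution of \eqref{VS} has $\lm\in C^*=N_\Theta(\oy)$. Near the reference point, \eqref{MEB} therefore gives
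$$
d:=\dist(\lm;\Lambda)\le c(\|p\|+\|x-\ox\|).
$$
Combining this with \eqref{E2}, we get $\|x-\ox\|+d\le c(\|p\|+\|q\|+\sqrt{\|q\|d}\,)$. Since $c\sqrt{\|q\|d}\le\frac12d+\frac12c^2\|q\|$, estimate \eqref{E4} follows.\h

Call a cone {\em standard} if it is a finite product of zero cones, half-lines, Lorentz cones, and semidefinite cones. For such cones MEB can be tested at a single multiplier. When $\Lambda$ is a singleton, the test is the dual qualification condition of \cite[Theorem~4.5]{hms}. In general it is a form of Pataki's closedness criterion \cite{pa}, and the proof uses the amenability of these cones \cite{lo}.

\begin{Proposition}{\bf(pointbased test for the multiplier error bound).}\label{test}
Let $\Theta$ be a standard cone, and let $\lm^0\in\ri\Lambda$. Then MEB holds at some multiplier if and only if it holds at all of them, and this happens if and only if
\begin{equation}\label{DQC}
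T_{N_\Theta(\oy)}(\lm^0)\cap\ker A^*=\spn(\Lambda-\lm^0).
\end{equation}
\end{Proposition}
\pf Put $N:=N_\Theta(\oy)$ and $V:=\spn(\Lambda-\lm^0)$. Let $F$ be the smallest face of $N$ containing $\Lambda$. Then $\ri\Lambda\subset\ri F$, and $T:=T_N(\lm^0)=\cl(N+\spn F)$ does not depend on $\lm^0\in\ri\Lambda$. Clearly $V\subset T\cap\ker A^*$.

If MEB holds at some multiplier, it holds at a nearby $\lm^0\in\ri\Lambda$. For $\xi\in T\cap\ker A^*$ we then have $\dist(\lm^0+t\xi;\Lambda)=o(t)$, and so $\xi\in V$. This proves \eqref{DQC}.

Conversely, \eqref{DQC} says that $A^*$ does not vanish on the unit vectors of $T\cap V^\perp$. Since $T+V=T$, compactness gives $\dist(\xi;V)\le c\|A^*\xi\|$ on $T$. Thus
$$
\dist(\lm;\lm^0+V)\le c\|f(\ox)+A^*\lm\|\quad\mbox{for all }\lm\in N.
$$
The orthogonal projection onto $\spn F$ maps $\Theta^*$ into $F$. Indeed, on a Lorentz block this follows from self-duality, and on a semidefinite block the projection is a compression $\lm\mapsto P\lm P$. Hence $\dist(\lm;F)\le\dist(\lm;\lm^0+V)$ for $\lm\in N$. Applying \eqref{BLR} to $\Lambda=F\cap(\lm^0+V)$ gives MEB at every multiplier.\h

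Next we show that Lipschitzian behavior of the primal solutions alone forces MEB. It is known that a Lipschitzian path of solutions produces a solution of the linearized problem \cite[Chapter~4]{bs}. We dualize this fact uniformly in the direction of the perturbation.

\begin{Lemma}{\bf(primal stability yields the multiplier error bound).}\label{force}
Fix $c>0$. If $\Gamma(q)$ meets $\ox+c\|q\|\B$ for all small $q$, then RCQ holds. If $S(0,q)$ meets this ball for all small $q$, then in addition the inequality in \eqref{MEB} holds on all of $N_\Theta(\oy)$ with $\ell=c$.
\end{Lemma}
\pf Fix a unit vector $z$ and take $x_t\in\Gamma(tz)$ with $\|x_t-\ox\|\le ct$. Along a sequence $t\downarrow0$ we have $(x_t-\ox)/t\to v$, where $\|v\|\le c$ and $Av+z\in T_\Theta(\oy)$. Any $\lm\in N_\Theta(\oy)\cap\ker A^*$ thus satisfies $\la\lm,z\ra\le0$. Since $z$ is arbitrary, RCQ follows.

Now let $x_t\in S(0,tz)$ with multipliers $\lm_t$. By (R1) we may assume that $\lm_t\to\lm^z\in\Lambda$. From $\la\lm_t,\Phi(x_t)+tz-\oy\ra\ge0$ we get $\la\lm^z,Av+z\ra\ge0$. Every $\lm\in N_\Theta(\oy)$ therefore satisfies $\la\lm-\lm^z,Av+z\ra\le0$, which implies
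$$
\la\lm-\lm^z,z\ra\le c\|A^*(\lm-\lm^z)\|=c\|f(\ox)+A^*\lm\|.
$$
Given $\lm\notin\Lambda$, let $z$ point from the projection of $\lm$ onto $\Lambda$ towards $\lm$. The left-hand side is then at least $\dist(\lm;\Lambda)$.\h

\begin{Theorem}{\bf(characterization of robust isolated calmness).}\label{robust}
The mapping $S$ is robustly isolatedly calm if and only if the following conditions hold:

{\bf(a)} RCQ is satisfied;

{\bf(b)} MEB holds at every multiplier;

{\bf(c)} every multiplier is firmly noncritical;

{\bf(d)} $\dist(\ox;S(p,q))\to0$ as $(p,q)\to0$.

\noindent In this case \eqref{E4} holds at every multiplier. If $f=\nabla\varphi_0$ and $\ox$ is a local minimizer of $\varphi_0$ on $\Gamma(0)$, then {\rm(d)} follows from {\rm(a)--(c)}.
\end{Theorem}
\pf Robust isolated calmness gives (a) and (b) by Lemma~\ref{force}, and (d) is immediate. It also gives \eqref{E3} at every multiplier, and hence (c) by Theorem~\ref{primal}. Conversely, (b) and (c) give \eqref{E4} at every multiplier by Theorem~\ref{kkt}. Together with (a) this yields isolated calmness, and (d) makes it robust.

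Let $\ox$ be a local minimizer satisfying (a)--(c). Then $\ox$ is isolated in $S(0,0)$. A nearby feasible point with the same cost would be a local minimizer, and so would belong to $S(0,0)$ by (R2). Hence $\ox$ is the only minimizer of $\varphi_0$ on $\Gamma(0)\cap(\ox+\gamma\B)$ for some $\gamma>0$. Consider
\begin{equation}\label{argmin}
X_\gamma(p,q):={\rm argmin}\big\{\varphi_0(x)-\la p,x\ra\,\big|\,x\in\Gamma(q),\ \|x-\ox\|\le\gamma\big\}.
\end{equation}
By compactness and the first part of (R2), these sets are nonempty for small $(p,q)$ and shrink to $\ox$ as $(p,q)\to0$. By the second part of (R2) they lie in $S(p,q)$. This proves (d).\h

In nonlinear programming, RCQ and second-order sufficiency at all multipliers imply upper Lipschitz stability by a theorem of Robinson \cite{ro}. Here is the conic version together with its converse.

\begin{Corollary}{\bf(Lipschitzian stability of optimal solutions).}\label{opt}
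Let $f=\nabla\varphi_0$. The following are equivalent:

{\bf(i)} There are $\gamma,c>0$ with $\emptyset\ne X_\gamma(p,q)\subset\ox+c(\|p\|+\|q\|)\B$ for all small $(p,q)$.

{\bf(ii)} RCQ holds, MEB holds at every multiplier, and $\la v,H(\lm)v\ra>0$ for all $\lm\in\Lambda$ and all $v\in\K\setminus\{0\}$.
\end{Corollary}
\pf The second-order condition in (ii) implies that $\ox$ is a strict local minimizer \cite[Chapter~3]{bs}. It also implies \eqref{FN}, since $N_\K(v)\subset\{v\}^\perp$. Thus (i) follows from the proof of Theorem~\ref{robust}.

Assume (i) and fix its constant $c$. Lemma~\ref{force} gives RCQ. Hence $X_\gamma(0,q)\subset S(0,q)$ for small $q$, and the same lemma gives MEB. Fix $\lm=\nabla h(\oy)^*\mu\in\Lambda$. Every $x''\in X_\gamma(0,q)$ satisfies
$$
\varphi_0(x'')\ge\varphi_0(x'')+\la\lm,\Phi(x'')+q-\oy\ra=\varphi_0(\ox)+\la\lm,q\ra+O(\|q\|^2).
$$
For $x'\in X_\gamma(p,q)$ we have $\varphi_0(x')\ge\varphi_0(x'')$. Comparing any $x\in\Gamma(q)\cap(\ox+\gamma\B)$ with $x'$, we obtain
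\begin{equation}\label{growth}
\varphi_0(x)-\varphi_0(\ox)-\la\lm,q\ra\ge\la p,x-\ox\ra-c\|p\|(\|p\|+\|q\|)+O(\|q\|^2).
\end{equation}
Given $v\in\K$, put $x:=\ox+tv$ and $p:=tv/(2c)$. Since $h$ is a submersion, there is $q=O(t^2)$ with $h(\Phi(x)+q)=t\nabla G(\ox)v\in C\cap\{\mu\}^\perp$. Then $x\in\Gamma(q)$ and $\la\lm,q\ra=-\la\mu,G(x)\ra+o(t^2)$. Dividing \eqref{growth} by $t^2$ and letting $t\downarrow0$ gives $\frac12\la v,H(\lm)v\ra\ge\|v\|^2/(4c)$.\h

\begin{Remark}{\bf(unique multipliers).}
{\rm For $\Lambda=\{\olm\}$, MEB is equivalent to the strict Robinson constraint qualification \cite{hms,ms}. Condition (ii) is then the one shown in \cite{dsz} to characterize robust isolated calmness of the primal-dual mapping. By Corollary~\ref{opt}, it is already necessary for the Lipschitzian stability of the primal optimal solutions.}
\end{Remark}

\section{Graphical Derivative of the Perturbed Normal Cone Mapping}

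When the perturbed systems may be unsolvable, MEB is no longer necessary for \eqref{E3}. This section identifies the exact condition. We work in the vertex case. Nothing is lost for the purpose of characterizing \eqref{E3}, by Lemma~\ref{red} and because a standard cone reduces to a standard cone at each of its points; see \cite[Example~3.140]{bs} for semidefinite blocks.

Fix $\olm\in\Lambda$. For $v\in\R^n$ let $W(v)$ be the set of all limits
\begin{equation}\label{W}
w=\lim_{k\to\infty}\frac{A^*(\lm_k-\olm)}{t_k}\quad\mbox{with}\quad t_k\downarrow0,\ \ \lm_k\to\olm,\ \ \lm_k\in N_C(u_k),\ \ u_k\to Av.
\end{equation}
This set is empty for $v\notin\K$. For $v\in\K$ it is a cone containing the origin, it lies in $\K^*$ by \eqref{polar}, and it is closed by a diagonal argument.

\begin{Lemma}{\bf(limits of multiplier residuals).}\label{Wlem}
Let $C$ be any closed convex cone.

{\bf(i)} Estimate \eqref{E3} holds at $\olm$ if and only if $0\in H(\olm)v+W(v)$ implies $v=0$.

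{\bf(ii)} We have $W(v)+N_\K(v)\subset W(v)$ for all $v\in\K$.

{\bf(iii)} MEB holds at $\olm$ if and only if $W(v)\subset\{v\}^\perp$ for all $v\in\K$.
\end{Lemma}
\pf (i) If \eqref{E3} fails, there are solutions tending to the reference point with $t_k:=\|x_k-\ox\|>0$, $(p_k,q_k)=o(t_k)$, and $(x_k-\ox)/t_k\to v\ne0$. Put $u_k:=(\Phi(x_k)+q_k)/t_k$. Then \eqref{exp} gives $-H(\olm)v\in W(v)$. Conversely, suppose that \eqref{W} holds with $w=-H(\olm)v$ and $v\ne0$. The choice $x_k:=\ox+t_kv$ and $q_k:=t_ku_k-\Phi(x_k)$ gives solutions with $(p_k,q_k)=o(t_k)$.

(ii) Take $w$ as in \eqref{W} and $w'\in N_\K(v)$. By \eqref{polar} there are $\zeta_k\in C^*$ and $\alpha_k\in\R$ with $A^*(\zeta_k+\alpha_k\olm)\to w'$, and then $\la\zeta_k,Av\ra\to0$. Replace the sequence in \eqref{W} by a subsequence converging so fast that $\tilde\lm_k:=(1+t_k\alpha_k)\lm_k+t_k\zeta_k$ satisfies
$$
\tilde\lm_k\in C^*,\quad\tilde\lm_k\to\olm,\quad t_k^{-1}A^*(\tilde\lm_k-\olm)\to w+w',\quad t_k^{-1}\la\tilde\lm_k,u_k\ra=\la\zeta_k,u_k\ra\to0.
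$$
Moreau's decomposition gives $u_k+\tilde\lm_k/t_k=u_k'+\lm_k'/t_k$ with $\lm'_k\in N_C(u'_k)$. Then
$$
\|u_k-u_k'\|^2=t_k^{-1}\la u_k-u_k',\lm_k'-\tilde\lm_k\ra\le-t_k^{-1}\la u_k,\tilde\lm_k\ra\to0.
$$
Thus $u_k'\to Av$ and $\lm_k'=\tilde\lm_k+o(t_k)$, which shows that $w+w'\in W(v)$.

(iii) Assume MEB and take $w$ as in \eqref{W}. If $\olm_k$ is the projection of $\lm_k$ onto $\Lambda$, then $\eta_k:=(\lm_k-\olm_k)/t_k$ is bounded. Hence $\la w,v\ra=\lim\la\eta_k,u_k\ra\ge0$, and $\la w,v\ra=0$ because $w\in\K^*$.

Suppose now that MEB fails, and put $r(\lm):=\|A^*(\lm-\olm)\|$. There are $\lm_k'\to\olm$ in $C^*$ with $k\,r(\lm_k')<\dist(\lm_k';\Lambda)$. Let $\lm_k$ minimize $r+k^{-1}\|\cdot-\lm_k'\|$ over $C^*$. Then $\|\lm_k-\lm_k'\|<\dist(\lm_k';\Lambda)$, so that $\lm_k\to\olm$ and $t_k:=r(\lm_k)>0$. The gradient of $r$ at $\lm_k$ is $Aw_k$, where $w_k:=A^*(\lm_k-\olm)/t_k$ is a unit vector. Optimality gives $u_k\in N_{C^*}(\lm_k)$ with $\|u_k+Aw_k\|\le1/k$. Any cluster point $w$ of $\{w_k\}$ thus lies in $W(-w)$, and it is not orthogonal to $-w$.\h

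Let $C=\prod_jC_j$ be a standard cone, and write $Av=(A_jv)_j$. We regard half-lines as one-dimensional Lorentz cones. Fix $v^0\in\ri\K$ and put
$$
u^0:=Av^0,\qquad Z:=\{j\,|\,u^0_j=0\},\qquad\RR(\olm):=W(v^0).
$$
Let $F_j$ be the smallest face of $C_j$ containing $u_j^0$. For each $v\in\K$ we have $v^0-\varepsilon v\in\K$ for small $\varepsilon>0$. Hence
\begin{equation}\label{face}
A_j\K\subset F_j\quad\mbox{for all }j.
\end{equation}

The closed formula for $\RR(\olm)$ requires the complementarity condition
\begin{equation}\label{SC}
\olm_j\in\ri N_{C_j}(u_j^0)\quad\mbox{for all }j\notin Z.
\end{equation}
On a Lorentz block it asks only that $\olm_j\ne0$ whenever $u_j^0$ is a nonzero boundary point. Under \eqref{SC} we define a quadratic mapping $g=(g_j)_j$ by
$$
g_j(\delta):=\begin{cases}
0&\mbox{if }j\in Z\mbox{ or }u_j^0\in{\rm int}\,C_j,\\[1mm]
\dfrac{\|\delta_{j,r}\|^2-\delta_{j,0}^2}{2\olm_{j,0}}\,(1,0)&\mbox{on the other Lorentz blocks},\\[3mm]
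\delta_j\olm_j^\dagger\delta_j&\mbox{on the other semidefinite blocks},
\end{cases}
$$
where $\dagger$ denotes the pseudoinverse. The second line contains the quadratic form of \cite[Theorem~3.1]{hms}, now evaluated on a variation of the multiplier.

\begin{Theorem}{\bf(the dual curvature term).}\label{main}
Let $\Theta=C$ be a standard cone, let $\Phi(\ox)=0$, and let $\olm\in\Lambda$.

{\bf(i)} We have $W(v)=\RR(\olm)+N_\K(v)$ for all $v\in\K$. In particular, $\RR(\olm)$ does not depend on $v^0$, and \eqref{E3} holds at $\olm$ if and only if
\begin{equation}\label{crit}
0\in H(\olm)v+\RR(\olm)+N_\K(v)\Longrightarrow v=0.
\end{equation}

{\bf(ii)} We have $\K^\perp\subset\RR(\olm)\subset\K^*$, and $\RR(\olm)=\K^\perp$ if and only if MEB holds at $\olm$.

{\bf(iii)} If $C$ is a single Lorentz cone and MEB fails at $\olm$, then $\RR(\olm)=\K^*$.

{\bf(iv)} If \eqref{SC} holds, then
\begin{equation}\label{Rform}
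\RR(\olm)=\cl\big(A^*g(D)+\K^\perp\big),\quad\mbox{where}\quad D:=T_{C^*}(\olm)\cap\ker A^*.
\end{equation}
\end{Theorem}
\pf Write $\RR:=\RR(\olm)$. Since $N_\K(v^0)=\K^\perp$, Lemma~\ref{Wlem}(ii) gives $\RR+\K^\perp=\RR$. For any sequence in \eqref{W}, the numbers $\la\lm_{k,j},u_j^0\ra$ are nonpositive and add up to $\la A^*(\lm_k-\olm),v^0\ra$. Therefore
\begin{equation}\label{small}
\la\lm_{k,j},u_j^0\ra=O(t_k)\quad\mbox{for every }j.
\end{equation}

{\bf Step~1:} {\em The inclusion ``$\supset$'' in} (i). By Lemma~\ref{Wlem}(ii) it suffices to show that $\RR\subset W(v)$. Let $\lm_k\in N_C(u_k)$ with $u_k\to u^0$. Using \eqref{face}, we construct $u_k'\to Av$ with $\lm_k\in N_C(u'_k)$ block by block.
\begin{itemize}
\item For $j\in Z$ put $u'_{k,j}:=0$.
\item If $u_j^0$ is an interior point, then $\lm_{k,j}=0$ for large $k$. Put $u'_{k,j}:=A_jv$.
\item On any other Lorentz block, $A_jv=\sigma u_j^0$ with $\sigma\ge0$. Put $u'_{k,j}:=\sigma u_{k,j}$.
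\item On any other semidefinite block, $A_jv=u_j^0Mu_j^0$ with $M\succeq0$. Put $u'_{k,j}:=u_{k,j}Mu_{k,j}$.
\end{itemize}

{\bf Step~2:} {\em The inclusion ``$\subset$'' in} (i). Take $w\in W(v)$ as in \eqref{W}. Along a subsequence we shall split
\begin{equation}\label{split}
\lm_k=\lm_k'+t_k\zeta_k\quad\mbox{with }\zeta_k\in C^*\mbox{ bounded},\quad\lm_k'\in N_C(u_k'),\quad u_k'\to u^0.
\end{equation}
For $j\in Z$ put $\lm'_{k,j}:=\lm_{k,j}$ and $u'_{k,j}:=0$. If $u_j^0$ is an interior point, then $\lm_{k,j}=O(t_k)$ by \eqref{small}, and we put $\lm'_{k,j}:=0$ and $u'_{k,j}:=u_j^0$.

On any other Lorentz block write $u_j^0=\sigma(1,e)$ and $-\lm_{k,j}=\alpha_k(1,-e_k)+\beta_k(1,0)$, with unit vectors $e,e_k$ and $\alpha_k,\beta_k\ge0$. By \eqref{small},
$$
\alpha_k(1-\la e_k,e\ra)+\beta_k=O(t_k).
$$
If $\alpha_k/t_k$ is bounded, put $\lm'_{k,j}:=0$ and $u'_{k,j}:=u_j^0$. Otherwise we may assume that $\alpha_k/t_k\to\infty$. Then $e_k\to e$, and we put $\lm'_{k,j}:=-\alpha_k(1,-e_k)$ and $u'_{k,j}:=\sigma(1,e_k)$.

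On any other semidefinite block we may assume that each ordered eigenvalue of $-\lm_{k,j}/t_k$ is either bounded or tends to infinity. Let $P_k$ be the spectral projector belonging to the eigenvalues of the second kind. By \eqref{small} we have $\la P_k,u_j^0\ra\to0$, and hence $P_ku_j^0\to0$. Put $\lm'_{k,j}:=P_k\lm_{k,j}$ and $u'_{k,j}:=(I-P_k)u_j^0(I-P_k)$.

This proves \eqref{split}. Let $\zeta$ be a cluster point of $\{\zeta_k\}$. Then $w-A^*\zeta\in\RR$. Both summands in \eqref{split} lie in $C^*$ and $\la\lm_k,u_k\ra=0$, so $\la\zeta_k,u_k\ra=0$. Thus $A^*\zeta\in\K^*\cap\{v\}^\perp=N_\K(v)$. Together with Lemma~\ref{Wlem}(i), this establishes (i).

{\bf Step~3:} {\em Assertions} (ii) {\em and} (iii). Since $\K^*\cap\{v^0\}^\perp=\K^\perp$, assertion (ii) follows from (i) and Lemma~\ref{Wlem}(iii).

In the setting of (iii) we have $\K^\perp\ne\RR\subset\K^*$. If $u^0=0$, then $\K=\ker A$ and $\K^*=\K^\perp$, which is impossible. If $u^0$ is an interior point, then $\RR=\{0\}=\K^\perp$, which is impossible as well. So $u^0$ spans a boundary ray and $\K=A^{-1}(\R_+u^0)$. Hence $\K^*$ is the sum of $\K^\perp$ and one ray, which forces $\RR=\K^*$.

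{\bf Step~4:} {\em An error bound for $D$.} From now on assume \eqref{SC}. Put $T_j:=T_{C_j^*}(\olm_j)=(C_j\cap\{\olm_j\}^\perp)^*$. By \eqref{SC} we have $T_j=F_j^*$ for $j\notin Z$. Define
$$
T':=\prod_{j\notin Z}F_j^\perp\times\prod_{j\in Z}T_j.
$$
For $\delta\in D$ the numbers $\la\delta_j,u_j^0\ra$ are nonpositive and add up to zero. Since $u_j^0\in\ri F_j$, it follows that $D=T'\cap\ker A^*$.

We claim that $\ker A^*$ meets $\ri T'$. Otherwise separation gives a vector $Av\in(T')^*$ that is not orthogonal to $T'$. Then $A_jv\in\spn F_j$ for $j\notin Z$, $A_jv\in C_j\cap\{\olm_j\}^\perp$ for $j\in Z$, and $A_jv\ne0$ for some $j\in Z$. Thus $v+\sigma v^0\in\K$ for large $\sigma$, contrary to \eqref{face}. Now \eqref{BLR} and homogeneity give
\begin{equation}\label{Dbound}
\dist(\xi;D)\le c\big(\dist(\xi;T')+\|A^*\xi\|\big)\quad\mbox{for all }\xi.
\end{equation}

{\bf Step~5:} {\em Expansion along the polar cone.} For $j\notin Z$ define a set $M_j$ as follows. It is $\{0\}$ if $u_j^0$ is an interior point. On the other Lorentz blocks it is the boundary of $-\Q$ without the origin. On the other semidefinite blocks it consists of the negative semidefinite matrices having the rank of $\olm_j$. By \eqref{SC}, $M_j$ is a smooth manifold with tangent space $F_j^\perp$ at $\olm_j$.

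A sequence $\lm_{k,j}\to\olm_j$ is eventually normal to $C_j$ at points tending to $u_j^0$ if and only if it eventually lies in $M_j$. For Lorentz blocks this is immediate. For matrices, necessity follows from the lower semicontinuity of the rank, and sufficiency follows by compressing $u_j^0$ to $\ker\lm_{k,j}$.

Suppose that $\lm_k=\olm+\delta_k+O(t_k)$, where $\delta_k\in D$, $\delta_k\to0$, and $\lm_{k,j}\in M_j$ for $j\notin Z$. We claim that
\begin{equation}\label{second}
\la A^*(\lm_k-\olm),v\ra=\la A^*g(\delta_k),v\ra+o(t_k)\quad\mbox{for every }v\in\K.
\end{equation}
The blocks in the first line of the definition of $g$ contribute nothing to either side. We treat the others one at a time and omit the index $j$ on multipliers and their variations.

On a Lorentz block put $\hat\xi:=(-\xi_0,\xi_r)$ and $\omega(\xi):=\|\xi_r\|^2-\xi_0^2$. From $\omega(\lm_k)=\omega(\olm)=0$ we get
$$
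2\la\hat{\olm},\lm_k-\olm\ra=-\omega(\lm_k-\olm)=-\omega(\delta_k)+o(t_k).
$$
This gives the required term, because $A_jv=-\big((A_jv)_0/\olm_0\big)\hat{\olm}$.

On a semidefinite block, partition the matrices according to the ranges of $u_j^0$ and $\olm$, in this order. Since $\lm_k$ has the rank of $\olm$,
$$
(\lm_k)_{11}=(\lm_k)_{12}\big((\lm_k)_{22}\big)^{-1}(\lm_k)_{21}.
$$
The left-hand side is $O(t_k)$ because $(\delta_k)_{11}=0$. As $\olm_{22}$ is negative definite, $(\lm_k)_{12}=O(\sqrt{t_k})$. Hence $(\lm_k)_{11}=(\delta_k\olm^\dagger\delta_k)_{11}+o(t_k)$. By \eqref{face}, $A_jv$ is supported in this corner, and \eqref{second} follows.

{\bf Step~6:} {\em Assertion} (iv). Take $w\in\RR$ with a sequence as in \eqref{W}, and put $\xi_k:=\lm_k-\olm$. Then $\xi_{k,j}\in T_j$ for all $j$. For $j\notin Z$, \eqref{small} and $u_j^0\in\ri F_j$ give $\dist(\xi_{k,j};F_j^\perp)=O(t_k)$. By \eqref{Dbound} we have $\xi_k=\delta_k+O(t_k)$ with $\delta_k\in D$. Now \eqref{second} shows that $A^*g(\delta_k/\sqrt{t_k})$ tends to $w$ modulo $\K^\perp$. This proves ``$\subset$'' in \eqref{Rform}.

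Conversely, let $\delta\in D$ and $t_k\downarrow0$. Let $\lm_{k,j}$ be a point nearest to $\olm_j+\sqrt{t_k}\,\delta_j$, taken in $M_j$ for $j\notin Z$ and in $C_j^*$ for $j\in Z$. Both distances are $O(t_k)$, by the smoothness of $M_j$ and the reducibility of $C_j^*$. Thus $A^*(\lm_k-\olm)/t_k$ has a cluster point $w$, which lies in $\RR$ by Step~5. By \eqref{second}, $w-A^*g(\delta)\in\K^\perp$. Since $\RR$ is closed and $\RR+\K^\perp=\RR$, the proof is complete.\h

\begin{Corollary}{\bf(graphical derivative and isolated calmness).}\label{gder}
Let $\Theta$ be a standard cone, let $\Phi(\ox)=0$, and assume RCQ. Then the mapping ${\cal N}(x,q):=N_{\Gamma(q)}(x)$ satisfies
\begin{equation}\label{DN}
D{\cal N}\big((\ox,0),-f(\ox)\big)(v,0)=\bigcup_{\lm\in\Lambda}\big(B(\lm)v+\RR(\lm)\big)+N_\K(v),\qquad v\in\R^n.
\end{equation}
The mapping $S$ is isolatedly calm if and only if \eqref{crit} holds for every $\olm\in\Lambda$.
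\end{Corollary}
\pf By (R2), the left-hand side of \eqref{DN} consists of the limits of $(\nabla\Phi(x_k)^*\lm_k+f(\ox))/t_k$, where $x_k=\ox+t_kv+o(t_k)$, $q_k=o(t_k)$, and $\lm_k\in N_C(\Phi(x_k)+q_k)$. By (R1) we may assume that $\lm_k$ tends to some $\olm\in\Lambda$. The substitutions in the proof of Lemma~\ref{Wlem}(i) identify these limits with the elements of $B(\olm)v+W(v)$. Both assertions now follow from Theorem~\ref{main}(i).\h

Formula \eqref{DN} differs from \cite[Theorem~5.1]{hms} in two ways, although the direction of $q$ is zero. All multipliers appear rather than those in $\Lambda(v)$, and the cone $\RR(\lm)$ is added. For one Lorentz cone the resulting criterion is simple: in one exceptional configuration, the orthogonality contained in \eqref{FN} disappears.

\begin{Corollary}{\bf(isolated calmness for one Lorentz cone).}
Let $\Theta=\Q$, let $\Phi(\ox)\in\Q$ be arbitrary, and assume RCQ. Suppose that $\Phi(\ox)=0$, that $A$ is not surjective, and that $\Lambda=\{\olm\}$ for a nonzero boundary point $\olm$ of $-\Q$. Then $S$ is isolatedly calm if and only if
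$$
v\in\K,\quad-H(\olm)v\in\K^*\quad\Longrightarrow\quad v=0.
$$
In all other cases $S$ is isolatedly calm if and only if every multiplier is firmly noncritical.
\end{Corollary}
\pf Condition \eqref{DQC} holds if $\Phi(\ox)\ne0$, since $N_\Q(\oy)$ is then polyhedral. It also holds if $\Lambda$ meets the interior of $-\Q$. Otherwise $\Lambda$ lies in a boundary ray, and it is a singleton $\{\olm\}$ by RCQ. If $\olm=0$, then \eqref{DQC} is RCQ. If $\olm\ne0$, the tangent cone in \eqref{DQC} is a half-space, and \eqref{DQC} means that $\ker A^*=\{0\}$. So MEB fails exactly in the stated configuration. In that configuration apply Theorem~\ref{main}(i),(iii), and in the others apply Theorems~\ref{primal} and \ref{kkt}.\h

\section{Examples}

\begin{Example}{\bf(noncritical multipliers without the error bound).}\label{ex1}
{\rm Let $x=(x_0,x_1,x_2)$, $\ox=0$, $\Theta=\Q\times\R_+$, and
$$
\varphi_0(x):=x_0-x_1+x_0^2+x_0x_2,\qquad\Phi(x):=\big(x,\;x_0-x_1+x_0^2\big).
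$$
Put $a:=(1,-1,0)$ and $e:=(1,1,0)$. Then RCQ holds, $\K=\R_+e$, and
$$
\Lambda=\big\{\lm^\theta:=(-\theta a,\theta-1)\,\big|\,0\le\theta\le1\big\},\qquad H(\lm^\theta)e=(2\theta,0,1).
$$
The line $\ker A^*=\R(-a,1)$ is parallel to $\Lambda$, so MEB holds by Proposition~\ref{test}.

For $\theta>0$ we have $\la e,H(\lm^\theta)e\ra>0$. Hence these multipliers are noncritical, and $\ox$ is a local minimizer with quadratic growth. For $\theta=0$ and $v=e$, the last term in \eqref{NC} is $A^*(N_\Q(e)\times\R)=\R a$, which does not contain $(0,0,-1)$. Thus {\em every} multiplier is noncritical.

On the other hand, $(0,0,-1)\in\{e\}^\perp=N_\K(e)$, so the multiplier with $\theta=0$ is not firmly noncritical. At this multiplier \eqref{E2} fails, whereas \eqref{E1} holds because $\Lambda(e)$ consists of the multiplier with $\theta=1$. The failure of \eqref{E3} and \eqref{E4} can also be seen directly. For $s\downarrow0$ put $\rho:=\sqrt{1-s^2}$ and
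$$
x=s^2e,\quad\lm=\big(-s(1,-\rho,s),\,s-1\big),\quad p=\big(2s^3,s(\rho-1),0\big),\quad q=\big(s^2(0,\rho-1,-s),\,-s^4\big).
$$
These points solve \eqref{VS}, with $\|x\|=\sqrt2s^2$ and $(p,q)=O(s^3)$.}
\end{Example}

\begin{Example}{\bf(effect of the dual curvature).}
{\rm Let $M$ be a $k\times k$ matrix and $L$ a subspace of $\R^k$. On the space of triples $(x,z,\xi)\in\R^k\times\R^k\times L$ consider
$$
f(x,z,\xi):=\big(Mx,(1,\ldots,1),0\big),\qquad\Phi_j(x,z,\xi):=(x_j+z_j,\,x_j-z_j,\,\xi_j)\in\Q,\quad j=1,\ldots,k.
$$
At the origin RCQ holds, the only multiplier has the blocks $\olm_j=(-\frac12,\frac12,0)$, and $\K=\R^k_+\times\{0\}\times\{0\}$. Condition \eqref{SC} is satisfied. The cone $D$ consists of the vectors with blocks $(0,0,\tau_j)$, where $\tau\in L^\perp$. Writing $\tau^2:=(\tau_1^2,\ldots,\tau_k^2)$, we get from \eqref{Rform}
$$
\RR(\olm)=\big\{-\tau^2\,\big|\,\tau\in L^\perp\big\}\times\R^k\times L.
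$$
Therefore $S$ is isolatedly calm if and only if none of the complementarity problems
$$
x\ge0,\qquad Mx-\tau^2\ge0,\qquad\la x,Mx-\tau^2\ra=0\qquad(\tau\in L^\perp)
$$
has a nonzero solution. Firm noncriticality asks for this only at $\tau=0$.

Take $k=1$ and $L=\{0\}$, so that MEB fails. For $M>0$, estimate \eqref{E2} holds and \eqref{E3} fails. Indeed, $p=0$ and $q=(0,0,\varepsilon)$ give a solution with $x=(\varepsilon^2/(4M))^{1/3}$, which is the behavior found in \cite[Example~4.54]{bs}. For $M<0$, estimate \eqref{E3} holds and \eqref{E4} fails. Hence isolated calmness without robustness does not imply MEB.}
\end{Example}

\section{Concluding Remarks}

For ${\cal C}^2$-cone reducible sets, estimates \eqref{E1}, \eqref{E2}, and \eqref{E4} are now characterized with no further assumptions, and so is robust isolated calmness at local minimizers. The multiplier error bound plays no part when the constraint is fixed. It is necessary as soon as solutions must survive perturbations of the constraint at a Lipschitzian rate.

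Three questions are not settled here. For products of cones and for semidefinite cones, criterion \eqref{crit} is always exact, but we have no closed formula for $\RR(\olm)$ when both MEB and \eqref{SC} fail. Formula \eqref{DN} covers the directions $(v,0)$, which are the ones needed for isolated calmness, and says nothing about the others. Finally, we have not characterized the solvability condition (d) of Theorem~\ref{robust} at solutions that are not local minimizers.

\begin{thebibliography}{99}\small
\bibitem{bbl} H.~H. Bauschke, J.~M. Borwein, and W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, {\em Math. Program.} {\bf 86} (1999), 135--160.
\bibitem{bs} J.~F. Bonnans and A. Shapiro, {\em Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.
\bibitem{dsz} C. Ding, D. Sun, and L. Zhang, Characterization of the robust isolated calmness for a class of conic programming problems, {\em SIAM J. Optim.} {\bf 27} (2017), 67--90.
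\bibitem{fis} D. Fern\'andez, A.~F. Izmailov, and M.~V. Solodov, Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization, {\em SIAM J. Optim.} {\bf 20} (2010), 3312--3334.
\bibitem{gm} H. Gfrerer and B.~S. Mordukhovich, Second-order variational analysis of parametric constraint and variational systems, {\em SIAM J. Optim.} {\bf 29} (2019), 423--453.
\bibitem{hms} N.~T.~V. Hang, B.~S. Mordukhovich, and M.~E. Sarabi, Second-order variational analysis in second-order cone programming, {\em Math. Program.} {\bf 180} (2020), 75--116. Numbering follows the 2017 preprint arXiv:1707.07766.
\bibitem{is} A.~F. Izmailov and M.~V. Solodov, {\em Newton-Type Methods for Optimization and Variational Problems}, Springer, Cham, 2014.
\bibitem{kl} D. Klatte, Upper Lipschitz behavior of solutions to perturbed $C^{1,1}$ programs, {\em Math. Program.} {\bf 88} (2000), 285--311.
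\bibitem{lp} Y. Liu and S. Pan, Strong calmness of perturbed KKT system for a class of conic programming with degenerate solutions, arXiv:1802.01277 (2018).
\bibitem{lo} B.~F. Louren\c co, Amenable cones: error bounds without constraint qualifications, {\em Math. Program.} {\bf 186} (2021), 1--48.
\bibitem{mms} A. Mohammadi, B.~S. Mordukhovich, and M.~E. Sarabi, Parabolic regularity in geometric variational analysis, {\em Trans. Amer. Math. Soc.} {\bf 374} (2021), 1711--1763.
\bibitem{ms} B.~S. Mordukhovich and M.~E. Sarabi, Criticality of Lagrange multipliers in variational systems, {\em SIAM J. Optim.} {\bf 29} (2019), 1524--1557.
\bibitem{pa} G. Pataki, On the closedness of the linear image of a closed convex cone, {\em Math. Oper. Res.} {\bf 32} (2007), 395--412.
\bibitem{ro} S.~M. Robinson, Generalized equations and their solutions, Part II: Applications to nonlinear programming, {\em Math. Program. Study} {\bf 19} (1982), 200--221.
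\bibitem{rw} R.~T. Rockafellar and R.~J-B Wets, {\em Variational Analysis}, Springer, Berlin, 1998.
\bibitem{th} L. Thibault, Sequential convex subdifferential calculus and sequential Lagrange multipliers, {\em SIAM J. Control Optim.} {\bf 35} (1997), 1434--1444.
\bibitem{zd} X. Zheng and C. Ding, Joint error bounds and quadratic growth in nonlinear semidefinite programming, arXiv:2612.26632 (2026).
\end{thebibliography}
\end{document}
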